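# On the Minimax Rates of Adversarial Learning with Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For attacks with a $k$-dimensional noise set, Mustafa, Lei and Kloft (2022) proved adversarial generalization bounds that exceed the standard ones by a factor $\sqrt k$. They left open whether this factor can be reduced. We determine how far a learning algorithm can reduce it. We consider bounded Lipschitz losses, scores that are Lipschitz in the noise parameter, and classes with sequential Rademacher complexity at most $\sqrt{V/n}$, such as norm-bounded linear models. In the worst case over these problems, the optimal expected excess adversarial risk is, up to logarithmic factors,
$$\min\big\{k^{1/4}\sqrt{V/n},\ (V/n)^{1/3}\big\}.$$
The upper bound is attained by adversarial training followed by a rounding step. The lower bound holds for all learners, including improper ones, for a linear model under the $\ell_\infty$ attack with a specially constructed multi-output loss. For the margin loss and constant $V$, it holds for proper learners under a non-additive attack. We also determine the optimistic rates for self-bounding losses, among learners that return continuous predictors. In particular, the known fast rate $kV/n$ is optimal for such learners when $n\gtrsim k^2V$.

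## 1. Introduction

A robust predictor is judged on the worst perturbation of each input, and a basic question is how much additional data this requires. Mustafa et al. (2022) gave a general answer by discretizing the noise set. Consider an attack with $k$ noise parameters, a Lipschitz loss, and a model with standard rate $\sqrt{V/n}$. Their analysis gives the rate $\tilde O(\sqrt{kV/n})$. For self-bounding losses and zero training error it gives $\tilde O(kV/n)$. They conclude with the problem of mitigating the dependence on $k$.

The factor $\sqrt k$ cannot be removed from a bound that holds uniformly over the class (Remark 5.3). A learner, however, only needs to find one good predictor, and in two known cases this is free of $k$. For convex losses and linear models, stochastic gradient descent has a dimension-free rate. For binary classification with the zero-one loss, improper learners attain the non-adversarial rates under every attack (Montasser, 2026; Hanneke & Shaeiri, 2026). One might therefore expect the noise dimension to be an artifact of uniform convergence. We show that for general Lipschitz losses only half of its exponent is.

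Our contributions are as follows.

- For bounded Lipschitz losses and classes with sequential Rademacher complexity $\sqrt{V/n}$, we give a learner with expected excess risk $\tilde O(k^{1/4}\sqrt{V/n})$ under Lipschitz attacks. It has excess risk $\tilde O((V/n)^{1/3})$ under arbitrary attacks. It is proper for closed convex classes.
- We prove a matching lower bound for all learners. It uses the $\ell_\infty$ attack, a Frobenius ball of linear models around a fixed matrix, and a non-convex loss built for the purpose. An adversary can thus raise the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-3}$, up to logarithms.
- For the linear classifiers and margin loss of Mustafa et al., with constant $V$ and a suitable non-additive attack, we prove the same lower bound for proper learners.
- For self-bounding losses we find the rate at every noise level. At the smallest noise levels, the lower bound is restricted to learners that return continuous predictors.

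Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 contains the main results, and Section 5 applies them to linear models and neural networks. Section 6 treats optimistic bounds. The proofs are in the appendix.

## 2. Related Work

**Uniform convergence.** Yin et al. (2019) and Awasthi et al. (2020) bounded adversarial Rademacher complexities under additive attacks. Attias et al. (2019) treated finite noise sets, and Mustafa et al. (2022) treated Lipschitz-parameterized ones. Xiao et al. (2024) removed the dimension factor for networks whose weights have bounded entrywise $\ell_1$ norm, a stronger constraint than a Frobenius bound.

**Optimal robust learners.** Montasser et al. (2019) showed that VC classes are robustly learnable, in general only improperly. Montasser (2026) and Hanneke & Shaeiri (2026) reduced the sample complexity to that of ordinary PAC learning. Our lower bound shows that this does not extend to Lipschitz multi-output losses. Attias & Hanneke (2023) studied regression with the convex losses $|t-y|^p$. Schmidt et al. (2018) and Bhattacharjee et al. (2021) proved dimension-dependent lower bounds for the zero-one loss on particular families of distributions. We know of no earlier matching bounds for general Lipschitz losses.

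**Techniques.** Using an online learner as a compression scheme for a robust loss is due to Montasser et al. (2021). Compressing the per-example losses of an empirical minimizer appears in Attias & Hanneke (2023). Our online learner follows the martingale potential method (Pisier, 1975; Srebro et al., 2011; Foster et al., 2018). The random subsets of a code in our lower bounds come from Feldman (2016). Optimistic rates go back to Srebro et al. (2010) and, for several outputs, Reeve & Kabán (2020). The new ingredients are a cover with different accuracies from above and below, its chaining analysis, and the constructions that force a learner to commit to a codeword.

## 3. Problem Setup

An attack is a known map $A:\mathcal X_0\times\mathcal B\to\mathcal X$, where $\mathcal X_0$ is the set of clean inputs and $\mathcal B$ is the noise set. Let $\mathcal Y$ be any label set and $\ell:\mathbb R^K\times\mathcal Y\to[0,1]$ a loss. We call $\ell$ *$\lambda$-Lipschitz* if each $\ell(\cdot,y)$ is $\lambda$-Lipschitz in $\|\cdot\|_\infty$. For $g:\mathcal X\to\mathbb R^K$ and $z=(x,y)$, put
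$$\ell_g(z)=\sup_{\delta\in\mathcal B}\ell\big(g(A(x,\delta)),y\big),\qquad R(g)=\mathbb E_{z\sim\mathcal D}\,\ell_g(z).$$

Let $\mathcal F$ be a pointwise bounded class of predictors and $R^*=\inf_{f\in\mathcal F}R(f)$. We write $\bar{\mathcal F}$ for the pointwise closure of the convex hull of $\mathcal F$.

A *learner* maps $n$ i.i.d. examples, possibly with internal randomness, to a function $\hat g:\mathcal X\to\mathbb R^K$. It is *proper* if $\hat g\in\mathcal F$. Its *excess risk* is $\mathbb ER(\hat g)-R^*$. We assume measurability wherever we take expectations, which is automatic for discrete distributions. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Definition 3.1** (Rakhlin et al., 2015). The sequential Rademacher complexity of $\mathcal F$ is
$$\mathfrak R_m(\mathcal F)=\sup\ \mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{t=1}^m\epsilon_tf(x_t)_{j_t}.$$
Here the $\epsilon_t$ are independent uniform signs. The outer supremum is over all choices of $(x_t,j_t)\in\mathcal X\times[K]$ as functions of $\epsilon_1,\dots,\epsilon_{t-1}$.

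**Assumption 3.2.** The numbers $V\ge1$ and $H\in[1,\infty]$ satisfy the following.

1. $\lambda\mathfrak R_m(\mathcal F)\le\sqrt{V/m}$ for all $m\le n$.
2. If $H<\infty$, there is a set $\mathcal B_0\subset\mathcal B$ with $\log|\mathcal B_0|\le H$ such that every $\delta\in\mathcal B$ has a $\delta_0\in\mathcal B_0$ with
$$\lambda\|f(A(x,\delta))-f(A(x,\delta_0))\|_\infty\le1/n\quad\text{for all }f\in\mathcal F,\ x\in\mathcal X_0.$$

We write $\kappa=20V\log(25nK)/n$.

Every attack is allowed with $H=\infty$. Suppose that $\mathcal B$ lies in a ball of radius $\beta$ in a $k$-dimensional normed space, and that the scores are $L$-Lipschitz in $\delta$. Then the volume bound gives
$$H=k\log(e+2\lambda L\beta n).\tag{1}$$

Our main example is the linear class
$$\mathcal F=\{x\mapsto Wx:\|W-W_0\|_F\le\Lambda\},\qquad\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le\Psi\}.\tag{2}$$
In Definition 3.1 the $W_0$ term has mean zero. Cauchy–Schwarz and the orthogonality of martingale increments then give $\mathfrak R_m(\mathcal F)\le\Lambda\Psi/\sqrt m$. So we may take $V=\max\{1,(\lambda\Lambda\Psi)^2\}$.

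## 4. Main Results

The discretization argument of Mustafa et al. covers the adversarial loss class at accuracy $r$ with about $HV/r^2$ bits. Our first result says that the same number of bits gives the finer accuracy $r/\sqrt H$ on one side.

**Lemma 4.1** (Asymmetric cover). *Let $\ell$ be $\lambda$-Lipschitz and let Assumption 3.2 hold. Let $\eta\in[\sqrt\kappa,1]$ and $r=\min\{1,\sqrt H\eta\}$. There is a map $Q_\eta$ that sends each $f\in\bar{\mathcal F}$ and finite sample $S$ to a predictor $g=Q_\eta(f,S)\in\bar{\mathcal F}$ with*
$$\ell_f(z)-2r\le\ell_g(z)\le\ell_f(z)+2\eta\qquad\text{for all }z\in S.\tag{3}$$
*Moreover, for every set $Z$ of at most $2n$ examples, the set $\mathcal C_\eta(Z)=\{Q_\eta(f,S):f\in\bar{\mathcal F},\,S\subset Z\}$ satisfies $\log|\mathcal C_\eta(Z)|\le n\kappa/\eta^2$.*

**Remark 4.2.** The predictor $g$ is built by successive corrections. If its adversarial loss is too large, the responsible perturbation is the best attack on $g$ itself, which costs no bits to describe. If its loss is too small, a perturbation must be named, which costs $H$ bits.

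Our learner minimizes the empirical adversarial risk over $\bar{\mathcal F}$ and then rounds the minimizer with Lemma 4.1.

**Theorem 4.3** (Upper bound). *Let $\ell$ be $\lambda$-Lipschitz and let Assumption 3.2 hold. There is a learner with values in $\bar{\mathcal F}$ such that, for every $\mathcal D$,*
$$\mathbb ER(\hat g)-R^*\lesssim\log^2(2n)\,\min\big\{H^{1/4}\sqrt\kappa,\ \kappa^{1/3}\big\}.$$

**Theorem 4.4** (Lower bound). *Let $k\ge23$, $M\ge1$ and $n\ge1000M$ be integers. Consider the attack $A(x,\delta)=x+\delta$ with $\|\delta\|_\infty\le1$. There are a class (2) with $d\le k+1$ and $(\Lambda\Psi)^2=8M$, a finite label set, and a $2$-Lipschitz loss such that every learner satisfies*
$$\mathbb ER(\hat g)-R^*\gtrsim\min\big\{k^{1/4}\sqrt{M/n},\ (M/n)^{1/3}\big\}$$
*for some $\mathcal D$. This problem has $V\lesssim M$, $H\lesssim k\log n$ and $\log K\lesssim\log n$.*

The two theorems match up to a power of $\log n$. Without the attack, Theorem 4.3 applies with $H=1$ and gives $\tilde O(\sqrt{M/n})$ for the same class and loss.

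**Remark 4.5** (The fourth root). Rounding raises each training loss by at most $2\eta$, and it cannot lower the average loss of an empirical minimizer. So it changes the losses by $O(\eta)$ on average and by $O(r)$ at most. The second moment of the change is therefore $O(r\eta)=O(r^2/\sqrt H)$, where an ordinary cover gives $O(r^2)$. This saves a factor $H^{1/4}$ in each chaining step.

## 5. Applications

### 5.1. Multi-class Linear Classifiers

Mustafa et al. study the class (2) with $W_0=0$ and the $(2/\rho)$-Lipschitz margin loss
$$\ell_\rho(t,y)=\min\Big\{1,\Big(1-\tfrac1\rho\big(t_y-\max_{j\ne y}t_j\big)\Big)_+\Big\}.$$
Since $\bar{\mathcal F}=\mathcal F$, Theorem 4.3 gives the following.

**Corollary 5.1.** *Let $\rho\le\Lambda\Psi$, and let the attack be Lipschitz in a bounded $k$-dimensional noise parameter. Then a proper learner has excess margin risk*
$$\tilde O\Big(\min\Big\{\frac{\Lambda\Psi\,k^{1/4}}{\rho\sqrt n},\ \Big(\frac{\Lambda^2\Psi^2}{\rho^2n}\Big)^{1/3}\Big\}\Big).$$

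The dependence on $K$ remains logarithmic. Both exponents are optimal for proper learners, already with two classes.

**Theorem 5.2.** *Let $k\ge23$ and $n\ge1000$. Take $K=2$, $W_0=0$, $\Lambda=\Psi=1$ and the margin loss with $\rho=\sqrt2$. There are $d\le k+1$ and an attack such that every proper learner satisfies*
$$\mathbb ER(\hat g)-R^*\gtrsim\min\{k^{1/4}n^{-1/2},\ n^{-1/3}\}$$
*for some $\mathcal D$. The noise set is a Euclidean ball of radius $2$ and dimension at most $k$. The attack is $1$-Lipschitz in $\delta$ and satisfies $A(x,0)=x$.*

**Remark 5.3.** The rounding step cannot be omitted in general. There is a linear problem with $V=1$ and noise dimension $k$ in which some empirical minimizer has zero training loss and expected risk $\gtrsim\min\{1,\sqrt{k/n}\}$. This is a direct sum of Feldman's (2016) example, and we include it in Appendix D.

### 5.2. Neural Networks

Let $\mathcal F$ consist of the ReLU networks with one output, no biases, $D$ layers and arbitrary widths, whose weight matrices have Frobenius norms at most $a_1,\dots,a_D$. Let $\|x\|_2\le\Psi$ on $\mathcal X$.

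**Corollary 5.4.** *For this class, Theorem 4.3 holds with*
$$V=\big(C\log^3(en)\big)^{D-1}\max\big\{1,(\lambda\Psi a_1\cdots a_D)^2\big\},$$
*where $C$ is universal.*

At fixed depth the dimension factor is again $k^{1/4}$. Here the learner returns an ensemble of networks, that is, an element of $\bar{\mathcal F}$.

## 6. Optimistic Bounds and Fast Rates

**Definition 6.1.** A loss $\ell$ is *$\lambda$-self-bounding* if $\sqrt\ell$ is $\lambda$-Lipschitz.

Up to a factor $2$ in $\lambda$, this is the robust self-bounding condition of Mustafa et al. with exponent $1/2$. Define
$$\mathcal E(H,\nu,\kappa)=\min\Big\{\sqrt{H\nu\kappa}+H\kappa,\ \ \sqrt\kappa+(H\nu)^{1/4}\sqrt\kappa,\ \ \sqrt\kappa+(\nu\kappa)^{1/3}\Big\}.$$
The first term is the rate in their Theorem 6.8.

**Theorem 6.2.** *Let $\ell$ be $\lambda$-self-bounding, let Assumption 3.2 hold, and let $\nu\in[0,1]$. There is a learner with values in $\bar{\mathcal F}$, depending on $\nu$, such that for every $\mathcal D$ with $R^*\le\nu$,*
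$$\mathbb ER(\hat g)-R^*\lesssim\log^2(2n)\,\mathcal E(H,\nu,\kappa).$$

**Theorem 6.3.** *Let $k,M,n$ be as in Theorem 4.4, and let $\nu\in[0,1]$. There is a problem of the form described there, with a $1$-self-bounding loss, in which*
$$\sup_{\mathcal D:\,R^*\le\nu}\big(\mathbb ER(\hat g)-R^*\big)\gtrsim\mathcal E(k,\nu,M/n)$$
*for every learner that returns continuous functions. If $\nu\ge\min\{kM/n,\sqrt{M/n}\}$, this holds for every learner.*

**Remark 6.4.** If $\nu\le1/k$ and $n\ge k^2M$, the first term of $\mathcal E$ is the smallest up to a factor $2$. In this range the optimistic rate of Mustafa et al. is optimal up to logarithms. In particular, even with realizable data, no method that outputs a continuous predictor, such as a neural network of any size, beats the fast rate $kM/n$. For $\nu\gg1/k$ their rate can be improved by the factor $(k\nu)^{1/4}$, up to logarithms.

## 7. Conclusion

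For bounded Lipschitz losses and classes with sequential complexity $\sqrt{V/n}$, the dependence on the noise dimension can be reduced from a square root to a fourth root, and in the worst case no further. Our results concern expected excess risk, and we make no claim about computational efficiency. We leave open whether discontinuous predictors can improve the realizable rate. We also leave open whether a lower bound for all learners holds with a single output.

## A. Proof of the Covering Lemma

After rescaling the scores we may assume $\lambda=1$. We view a predictor as a real function of $u=(x,j)\in\mathcal X\times[K]$. We first construct an online learner that accepts corrections of two sizes.

**Lemma A.1.** *Let $4\sqrt{V/n}\le\eta\le r\le1$. There is a deterministic rule that reads triples $(u_t,\sigma_t,\gamma_t)$, with $\sigma_t=\pm1$ and $\gamma_t\in\{\eta,r\}$, and holds a predictor $g_t\in\bar{\mathcal F}$ after $t$ triples. If some $f\in\bar{\mathcal F}$ satisfies*
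$$\sigma_t\big(f(u_t)-g_{t-1}(u_t)\big)\ge\gamma_t\quad\text{for all }t,$$
*then $\sum_t\gamma_t^2\le20V$.*

*Proof.* Consider the vector space of finitely supported real functions $\mu$ on $\mathcal X\times[K]$, with basis $(e_u)$. Put $\langle\mu,f\rangle=\sum_u\mu(u)f(u)$ and $N(\mu)=\sup_{f\in\mathcal F}\langle\mu,f\rangle$. The function $N$ is finite and sublinear. By the separation theorem, $g\in\bar{\mathcal F}$ if and only if $\langle\mu,g\rangle\le N(\mu)$ for all $\mu$. Define
$$\Phi(\mu)=\sup\ \mathbb E\Big[N\Big(\mu+\sum_t\epsilon_ta_te_{u_t}\Big)-\frac12\sum_ta_t^2\Big].$$
The supremum is over finite sequences in which $u_t$ and $a_t\in\{0,\eta/2,r/2\}$ are functions of $\epsilon_1,\dots,\epsilon_{t-1}$.

We claim that $\Phi(0)\le5V$. By sublinearity we may treat each step size $a\in\{\eta/2,r/2\}$ separately. Let $m=\lceil4V/a^2\rceil\le n$, so that $\mathfrak R_m(\mathcal F)\le a/2$. Split the $T_a$ steps of size $a$ into consecutive blocks of length $m$. At most $1+T_a/m$ blocks are started.

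Given the history before a block starts, the expected value of $N$ on its sum is at most $am\,\mathfrak R_m(\mathcal F)\le a^2m/2$. To see this, complete an unfinished block with extra steps, which increases the expectation by Jensen's inequality. Then draw the signs of the block from a separate independent sequence, condition on all other signs, and apply Definition 3.1.

Hence the steps of size $a$ contribute at most
$$\frac{a^2m}2\Big(1+\frac{\mathbb ET_a}m\Big)-\frac{a^2}2\mathbb ET_a=\frac{a^2m}{2}\le2V+\frac18 .$$
This proves the claim.

We have $N\le\Phi$ and $\Phi(\mu+\mu')\le\Phi(\mu)+N(\mu')$. Thus $\Phi$ is finite, and it is convex as a supremum of convex functions. By Hahn–Banach it has a subgradient $g_\mu$ at each $\mu$, and we fix one. Since $\langle\mu',g_\mu\rangle\le N(\mu')$ for all $\mu'$, we have $g_\mu\in\bar{\mathcal F}$.

Prepending one step to a sequence shows that $\Phi(\mu+ae_u)+\Phi(\mu-ae_u)\le2\Phi(\mu)+a^2$. Together with the subgradient inequality, this gives
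$$\Phi(\mu+\sigma ae_u)\le\Phi(\mu)+\sigma a\,g_\mu(u)+a^2\qquad(\sigma=\pm1).$$
Now set $\mu_t=\sum_{s\le t}\sigma_s(\gamma_s/2)e_{u_s}$ and $g_t=g_{\mu_t}$. Summing the last inequality and using the hypothesis on $f$,
$$\langle\mu_t,f\rangle\le\Phi(\mu_t)\le5V+\langle\mu_t,f\rangle-\frac14\sum_{s\le t}\gamma_s^2.\qquad\square$$

*Proof of Lemma 4.1.* Note that $\eta\ge4\sqrt{V/n}\ge1/n$. For every $g$ and $z$, fix a perturbation $\delta(g,z)$ that attains $\ell_g(z)$ up to $1/n$. Start the rule of Lemma A.1. While the current predictor $g$ violates (3) at some $z=(x,y)\in S$, make one of the following corrections. All choices are resolved by a fixed rule.

1. Suppose $\ell_g(z)>\ell_f(z)+2\eta$. At $x'=A(x,\delta(g,z))$, the loss of $g$ exceeds that of $f$ by at least $\eta$. Hence $|f(x')_j-g(x')_j|\ge\eta$ for some $j$. Feed $(x',j)$, the sign of this difference, and $\gamma=\eta$.
2. Suppose $\ell_g(z)<\ell_f(z)-2r$. Then $r<1$, so $H<\infty$ and $r^2=H\eta^2$. Some $\delta_0\in\mathcal B_0$ attains $\ell_f(z)$ up to $1/n$, because Assumption 3.2(2) passes to $\bar{\mathcal F}$. At $x'=A(x,\delta_0)$ we get $|f(x')_j-g(x')_j|\ge r$ for some $j$. Feed $(x',j)$, the sign, and $\gamma=r$.

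Put $J=20V/\eta^2$. By Lemma A.1 there are at most $J$ corrections, and at most $J/H$ of them have the second type. The final predictor satisfies (3), and we call it $Q_\eta(f,S)$.

This predictor is determined by the type, example, coordinate and sign of each correction, together with the points $\delta_0$. So there are at most $(8nK+1)^Je^{J}\le(25nK)^J$ possible outputs. $\square$

## B. Proofs of the Upper Bounds

*Proof of Theorem 6.2.* The claim is trivial if $\kappa\ge1$, so let $\kappa<1$. We apply Lemma 4.1 to the loss $\sqrt\ell$, and write $\psi_g=\sqrt{\ell_g}$ for its adversarial version.

Let $\hat f$ minimize the empirical adversarial risk over $\bar{\mathcal F}$ up to $1/n$. Its empirical risk $\hat\nu$ satisfies $\mathbb E\hat\nu\le R^*+1/n$. For $0\le t\le T_0=\lfloor\log_2\kappa^{-1/2}\rfloor$, put
$$\eta_t=2^{-t},\qquad r_t=\min\{1,\sqrt H\eta_t\},\qquad D_t=n\kappa/\eta_t^2 .$$

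**Step 1: symmetrization.** Let $S'$ be an independent copy of the sample $S$. Write $P$ and $P'$ for the two empirical means, and $Z=S\cup S'$. Condition on the unordered pairs $\{z_i,z_i'\}$, so that only independent swaps remain random.

Let $\mathcal G_{-1}=\{0\}$. For $t\ge0$, let $\mathcal G_t$ consist of the following $[0,1]$-valued functions on $Z$, for $g,\tilde g\in\mathcal C_{\eta_t}(Z)$:

- the function $(\psi_g-2r_t)_+$;
- the function $\psi_g$ clipped to $[\psi_{\tilde g}-6r_t,\ \psi_{\tilde g}+6r_t]$.

These sets do not depend on the swaps. Call $h=\varphi^2-\varphi'^2$, with $\varphi\in\mathcal G_t$ and $\varphi'\in\mathcal G_{t-1}$, a *link of level $t$*. There are at most $4e^{4D_t}$ such links, and $D_t\ge20\cdot4^t\log(25n)$.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-1/n$. For every $t$, every link of level $t$ and its absolute value satisfy
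$$|(P'-P)h|\lesssim\frac{\sqrt\kappa}{\eta_t}\sqrt{(P+P')h^2}.\tag{4}$$
We work on this event. Its complement adds at most $1/n$ to the expected risk.

Put $b_t=r_t\kappa/\eta_t^2$, and suppose that a link of level $t$ satisfies $|h|\lesssim r_t$ on $Z$. Applying (4) to $|h|$ and solving the quadratic inequality gives $(P+P')|h|\lesssim P|h|+b_t$. Therefore
$$|(P'-P)h|\lesssim\sqrt{b_t\,P|h|}+b_t.\tag{5}$$

**Step 2: the first term of $\mathcal E$.** If this term is the smallest, output $\hat f$. Put $\varphi_{-1}=0$ and $\varphi_t=(\psi_{Q_{\eta_t}(\hat f,Z)}-2r_t)_+$. On $Z$ we have $\psi_{\hat f}-4r_t\le\varphi_t\le\psi_{\hat f}$, and hence $|\varphi_t^2-\varphi_{t-1}^2|\le16r_t\psi_{\hat f}$.

Let $s^2=(P+P')\ell_{\hat f}$. By (4), each of these links deviates by $O(s\sqrt{H\kappa})$. The remainder satisfies $0\le\ell_{\hat f}-\varphi_{T_0}^2\le16\sqrt{H\kappa}\,\psi_{\hat f}$, so it obeys the same bound. Thus $(P'-P)\ell_{\hat f}\lesssim\log(2n)\,s\sqrt{H\kappa}$.

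Since $s^2=2\hat\nu+(P'-P)\ell_{\hat f}$, we obtain
$$P'\ell_{\hat f}-\hat\nu\lesssim\log(2n)\sqrt{H\kappa\hat\nu}+\log^2(2n)H\kappa .$$
Taking expectations and using Jensen's inequality proves the bound.

**Step 3: the other two terms.** Otherwise, let
$$\eta^*=\min\big\{\kappa^{1/4},\ \sqrt\kappa\,(H/\nu)^{1/4},\ \kappa^{1/3}\nu^{-1/6}\big\}\in[\sqrt\kappa,1],$$
with the convention $1/0=\infty$. Choose $T\le T_0$ with $\eta^*\le\eta_T<2\eta^*$, and output $\hat g=Q_{\eta_T}(\hat f,S)$.

For $0\le t\le T$, put
$$g_t=Q_{\eta_t}(\hat f,S),\qquad\tilde g_t=Q_{\eta_t}(\hat g,Z).$$
Let $\varphi_t\in\mathcal G_t$ be $\psi_{g_t}$ clipped to within $6r_t$ of $\psi_{\tilde g_t}$, and let $\varphi_{-1}=0$. By (3), we have $|\psi_{\tilde g_t}-\psi_{\hat g}|\le2r_t$ on $Z$. On $S$, both $\psi_{g_t}$ and $\psi_{\hat g}$ are within $2r_t$ of $\psi_{\hat f}$. It follows that
$$\varphi_t=\psi_{g_t}\text{ on }S,\qquad|\varphi_t-\psi_{\hat g}|\le8r_t\text{ on }Z,\qquad\varphi_T=\psi_{\hat g}\text{ on }Z.$$
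So the links $h_t=\varphi_t^2-\varphi_{t-1}^2$ sum to $\ell_{\hat g}$ and satisfy $|h_t|\le48r_t$ on $Z$.

We now use the asymmetry of the cover. The upper inequality in (3) gives
$$P(\ell_{g_t}-\ell_{\hat f})_+\le4\eta_t\sqrt{\hat\nu}+4\eta_t^2.$$
Since $g_t\in\bar{\mathcal F}$, the choice of $\hat f$ gives $P(\ell_{g_t}-\ell_{\hat f})\ge-1/n\ge-\eta_t^2$. Hence
$$P|\ell_{g_t}-\ell_{\hat f}|\lesssim\eta_t\sqrt{\hat\nu}+\eta_t^2.\tag{6}$$
The same bound holds for $P|h_t|$, by the triangle inequality if $t\ge1$ and trivially if $t=0$.

Both $b_t$ and $b_t\eta_t$ are nondecreasing in $t$, and $b_t\eta_t^2\le\kappa$. So (5) yields
$$|(P'-P)h_t|\lesssim\sqrt{b_T\eta_T\sqrt{\hat\nu}}+\sqrt\kappa+b_T\lesssim\eta_T\sqrt{\hat\nu}+\sqrt\kappa+b_T.$$
Sum over $t$, add (6) for $t=T$, and take expectations. Since $\eta_T^2\le4\sqrt\kappa$,
$$\mathbb ER(\hat g)-R^*\lesssim\log(2n)\big(\eta^*\sqrt\nu+\sqrt\kappa+b_T\big).$$

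Finally, $b_T\le\min\{\kappa/\eta^{*2},\sqrt H\kappa/\eta^*\}$. This is at most $\sqrt\kappa$ if $\eta^*=\kappa^{1/4}$, and at most $\eta^*\sqrt\nu$ in the other two cases. Also $\eta^*\sqrt\nu\le\min\{(H\nu)^{1/4}\sqrt\kappa,(\nu\kappa)^{1/3}\}$. $\square$

*Proof of Theorem 4.3.* The loss $(1+\ell)/2$ is $\lambda$-self-bounding, and its excess risk is half that of $\ell$. Apply Theorem 6.2 with $\nu=1$. $\square$

## C. Proofs of the Lower Bounds

### C.1. A testing problem

By the Gilbert–Varshamov bound there is a code $\Theta\subset\{\pm1\}^k$ with $|\Theta|\ge e^{k/8}$ whose distinct words differ in at least $k/4$ positions.

Fix $p,\tau\in(0,1]$ and $\theta=(\theta^1,\dots,\theta^M)\in\Theta^M$. A *probe* is a pair $(i,Y)$ with $i$ uniform in $[M]$ and $Y\subset\Theta$ random. Codewords belong to $Y$ independently, with probability $(1-\tau)/2$ for $\theta^i$ and $1/2$ for the others. Under $\mathcal D_\theta$, an example is a probe with probability $p$. Otherwise it is drawn from a fixed law on examples that are not probes.

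**Lemma C.1.** *Let $k\ge23$ and $p\tau^2\le kM/(32n)$, and let $\theta$ be uniform. Then every estimator based on $n$ examples satisfies $\Pr(\hat\theta^i\ne\theta^i)\ge1/2$ for each $i$.*

*Proof.* Condition on the other components of $\theta$. Compare $\mathcal D_\theta$ with the law in which probes of index $i$ are unbiased. The Kullback–Leibler divergence is at most $p\tau^2/M$ per example. So the sample carries at most $k/32$ nats of information about $\theta^i$. By Fano's inequality, the success probability is at most $(k/32+\log2)/(k/8)\le1/2$. $\square$

### C.2. Forcing a predictor to choose codewords

**The model.** Write inputs as $x=(x_0,v)\in\mathbb R\times\mathbb R^k$, and let $e_j$ be the $j$-th coordinate vector of the $v$-part. Put $x^\circ=(\sqrt k+1,0)$ and $\Omega=x^\circ+[-1,1]^{k+1}$. The clean inputs are $x^\circ$ and $x^\circ\pm2e_j$. All their perturbations have norm at most $\Psi=2\sqrt k$.

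Write outputs as $(a,b^1,s^1,\dots,b^M,s^M)$, with $a,b^i\in\mathbb R^k$ and $s^i\in\mathbb R$. The matrix $W_0$ outputs $a=v$ and zero elsewhere. For $\theta\in\Theta^M$, let $f_\theta$ be the linear map
$$a=v,\qquad b^i=x_0\theta^i/k,\qquad s^i=\langle\theta^i,v\rangle/k .$$
It belongs to the class (2) with $\Lambda=\sqrt{2M/k}$.

**The labels.** Let $\bar a$, $\bar b^i$ and $\bar s^i$ be $a$, $\sqrt k\,b^i$ and $s^i$, clipped coordinatewise to $[-1,1]$. We use three kinds of *checks*. Each has a penalty $h$, which is a function of the output. Below, $i\in[M]$, $j\in[k]$ and $\sigma=\pm1$.

| Check | Label | Clean input | Penalty $h$ |
|---|---|---|---|
| copy | $(j,\sigma)$ | $x^\circ+2\sigma e_j$ | $1-\sigma\bar a_j$ |
| constancy | $(i,j,\sigma)$ | $x^\circ$ | $1+\sigma\bar b^i_j$ |
| consistency | $i$ | $x^\circ$ | $\min_{c\in\Theta}\big\{\lVert\bar b^i-c\rVert_1/k+\lvert\bar s^i-\langle c,\bar a\rangle/k\rvert\big\}$ |

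All penalties lie in $[0,4]$ and are $2\sqrt k$-Lipschitz. Under $f_\theta$, the copy and consistency penalties vanish at every perturbation, and $\bar b^i=\theta^i$ on $\Omega$.

A probe has clean input $x^\circ$, label $(i,Y)$, and loss $\phi^2/4$, where
$$\phi=\max_{c\in Y}\big(\langle c,\bar a\rangle/k+\bar s^i-3/2\big)_+$$
and $\phi=0$ if $Y$ is empty. This loss is $1$-self-bounding.

Under $f_\theta$, the maximum of $\langle c,\bar a\rangle/k+\bar s^i$ over $\Omega$ is $\|c+\theta^i\|_1/k$. This equals $2$ for $c=\theta^i$ and is at most $3/2$ for other codewords. So the adversarial loss of $f_\theta$ on a probe is $\frac1{16}\mathbf 1[\theta^i\in Y]$.

**Arbitrary predictors.** For any function $g$, define the following quantities.

- $\alpha$ is the average over $(j,\sigma)$ of the worst-case copy penalty.
- $\omega_i=\frac1k\sum_j(\sup_\Omega\bar b^i_j-\inf_\Omega\bar b^i_j)$. The average over $(j,\sigma)$ of the worst-case constancy penalty is then $1+\omega_i/2$.
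- $\Delta_i$ is the worst-case consistency penalty with label $i$.
- $\hat\theta^i$ is the first codeword that attains the minimum in this penalty at the input $x^\circ$.

**Lemma C.2.** *Put $\xi_i=4\alpha+2\Delta_i+\omega_i$. The adversarial loss of $g$ on the probe $(i,Y)$ is at least*
$$\tfrac14\big(\tfrac12-\xi_i\big)_+^2\,\mathbf 1[\hat\theta^i\in Y].$$
*If $g$ is continuous, this also holds with $\xi_i=4\alpha+2\Delta_i$.*

*Proof.* We may assume $\xi_i<1/2$ and $c:=\hat\theta^i\in Y$. Consider the point $x^c=x^\circ+(0,c)\in\Omega$. Let $c'$ attain the minimum in the consistency penalty at $x^c$.

We first show that $c'=c$. Distinct codewords are at $\ell_1$-distance at least $k/2$. In the general case, $\|c-c'\|_1/k\le2\Delta_i+\omega_i<1/2$, so $c'=c$. In the continuous case, $\Delta_i<1/4$. The sets $\{x\in\Omega:\|\bar b^i-c''\|_1\le k\Delta_i\}$, for $c''\in\Theta$, are then closed and disjoint, and they cover the connected set $\Omega$. So only one of them is nonempty, and again $c'=c$.

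Consequently $\bar s^i\ge\langle c,\bar a\rangle/k-\Delta_i$ at $x^c$. The point $x^c$ is also a perturbation of $x^\circ+2c_je_j$ for every $j$. Averaging these $k$ copy penalties gives $1-\langle c,\bar a\rangle/k\le2\alpha$. Hence, at $x^c$,
$$\phi\ge2(1-2\alpha)-\Delta_i-\tfrac32\ge\tfrac12-\xi_i.\qquad\square$$

### C.3. Proofs of Theorems 6.3 and 4.4

Write $\kappa_0=M/n\le10^{-3}$. Within each kind of check, labels are drawn uniformly.

**All learners.** Let $\nu>0$ and $q=\min\{\nu,\sqrt{\nu/k}\}$. Give each check the loss $\nu/4+qh/8\in[0,1]$. Its square root has Lipschitz constant at most $q\sqrt k/(4\sqrt\nu)\le1$.

Take $p=q/32$ and $\tau^2=\min\{1,k\kappa_0/q\}$. Give each kind of check probability $(1-p)/3\ge1/4$. Under $\mathcal D_\theta$,
$$R^*\le R(f_\theta)\le\nu/4+q/8+p/16\le\nu .$$

Since $\frac14(\frac12-\xi)_+^2\ge\frac1{16}-\frac\xi4$, Lemma C.2 shows that every function $g$ satisfies
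$$R(g)-R(f_{\hat\theta})\ge\frac1M\sum_i\Big[\frac q{32}\Big(\alpha+\frac{\omega_i}2+\Delta_i\Big)-\frac{p\,\xi_i}4\Big]\ge0 .$$
Thus no predictor does better than the linear model defined by its own codewords. Moreover,
$$R(f_{\hat\theta})-R(f_\theta)=\frac{p\tau}{32M}\sum_i\mathbf 1[\hat\theta^i\ne\theta^i].$$
By Lemma C.1, every learner has, for some $\theta$, excess risk at least
$$p\tau/64\gtrsim\min\big\{q,\sqrt{qk\kappa_0}\big\}.\tag{7}$$

**Continuous predictors.** Use only the copy and consistency checks, with the $1$-self-bounding loss $h^2/(4k)\le1$. Take $\tau=1$ and $p=\min\{1/k,k\kappa_0/32\}$. Give each of the two kinds of check probability $(1-p)/2\ge1/4$. Then $R(f_\theta)=0$.

For continuous $g$, Jensen's inequality and Lemma C.2 give
$$R(g)\ge\frac1M\sum_i\Big[\frac{\alpha^2+\Delta_i^2}{16k}+\frac p8\Big(\frac12-\xi_i\Big)_+^2\mathbf 1[\hat\theta^i\ne\theta^i]\Big],\qquad\xi_i=4\alpha+2\Delta_i .$$
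We have $\xi_i^2\le20(\alpha^2+\Delta_i^2)$ and $p\le1/k$. So each summand with $\hat\theta^i\ne\theta^i$ is $\gtrsim p$, through the first term if $\xi_i\ge1/4$ and through the second otherwise. By Lemma C.1, for some $\theta$ the excess risk is
$$\gtrsim\min\{1/k,\ k\kappa_0\}.\tag{8}$$

**Choice of the dimension.** We run these constructions with some $k'\in[23,k]$ in place of $k$. Put $\mathcal E=\mathcal E(k,\nu,\kappa_0)$ and
$$\nu_0=\min\{k\kappa_0,\sqrt{\kappa_0}\},\qquad k^*=(\nu/\kappa_0^2)^{1/3}.$$
For $\nu>0$ we have $k^*\kappa_0=\sqrt{\nu/k^*}=(\nu\kappa_0)^{1/3}$. This number is at most $\nu$ exactly when $\nu\ge\sqrt{\kappa_0}$.

*Case 1: $\nu<\nu_0$.* The first and third terms of $\mathcal E$ give $\mathcal E\le2\nu_0$. Use (8) with $k'=\min\{k,\lfloor\kappa_0^{-1/2}\rfloor\}$. Its right side is $k'\kappa_0\ge\nu_0/2$.

*Case 2: $\nu\ge\nu_0$ and $k\le k^*$.* Use (7) with $k'=k$. We have $k\kappa_0\le\sqrt{\nu/k}$. We also have $k\kappa_0\le\nu$, either directly or because $\nu\ge\sqrt{\kappa_0}$. So the right side of (7) is $\sqrt{qk\kappa_0}$. If $k\nu\le1$, this equals $\sqrt{k\nu\kappa_0}$, which is at least half of the first term of $\mathcal E$. Otherwise it equals $(k\nu)^{1/4}\sqrt{\kappa_0}$, which is at least half of the second term.

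*Case 3: $\nu\ge\nu_0$ and $k>k^*$.* Here $\nu\ge\sqrt{\kappa_0}$, either directly or because $\nu\ge k\kappa_0>k^*\kappa_0$. Hence $k^*\ge\kappa_0^{-1/2}\ge31$. Use (7) with $k'=\lfloor k^*\rfloor$. Since $q\ge k^*\kappa_0$, its right side is at least $k'\kappa_0\ge\frac12(\nu\kappa_0)^{1/3}\ge\mathcal E/4$.

In every case $k'\le n$, so $K=k'+M(k'+1)$ satisfies $\log K\lesssim\log n$. The scores are $(1+2\sqrt M)$-Lipschitz in $\delta$, so (1) gives $H\lesssim k\log n$. This proves Theorem 6.3.

Theorem 4.4 is the case $\nu=1$, because a $1$-self-bounding loss with values in $[0,1]$ is $2$-Lipschitz. $\square$

## D. Proofs of the Results in Section 5

For $c\in\Theta$, write $\tilde c=c/\sqrt k$. Distinct codewords satisfy $\langle\tilde c,\tilde c'\rangle\le1/2$.

*Proof of Theorem 5.2.* Let $d=k+1$, and let $W_1,W_2$ be the rows of $W$. The vector $w=(W_1-W_2)/\sqrt2=(w_0,w')$ ranges over the unit ball of $\mathbb R\times\mathbb R^k$. The loss at $x$ is $1-\langle w,x\rangle_+$ for label $1$ and $1-\langle w,-x\rangle_+$ for label $2$.

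**The attack.** The caps $\{u:\|u\|_2\le1,\ \langle u,\tilde c\rangle>0.9\}$ are disjoint, since $\|\tilde c+\tilde c'\|_2\le\sqrt3<1.8$. For $Y\subset\Theta$, let $U_Y$ be the unit ball of $\mathbb R^k$ with the caps of all $c\notin Y$ removed. This set is compact and convex, and it contains the ball of radius $0.9$.

Choose distinct points $v_Y$ in that smaller ball, and put $x_Y=\frac12(1,-v_Y)$. For $\|\delta\|_2\le2$, define
$$A(x_Y,\delta)=\tfrac12\big(1,-\Pi_{U_Y}(v_Y+\delta)\big),$$
where $\Pi$ is the Euclidean projection. The attack leaves all other inputs unchanged. The adversarial loss at $(x_Y,1)$ is
$$1-\tfrac12\Big(w_0-\max_{u\in U_Y}\langle w',u\rangle\Big)_+ .$$

**The distribution.** Use Section C.1 with $M=1$, $p=1/(1+\sqrt k)$ and $\tau^2=\min\{1,k/(32np)\}$. The probe $Y$ is the example $(x_Y,1)$. The other examples have input $(0,e_j)$, with uniform $j$ and an independent uniform label.

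Put $\varrho=\|w'\|_2$. The examples that are not probes contribute $(1-p)\|w'\|_1/(2k)\le p\varrho/2$ to $1-R(w)$.

**The risk.** Let $c(w)$ be the codeword whose cap contains $w'/\varrho$, and a fixed codeword if there is none. Then $\max_{u\in U_Y}\langle w',u\rangle$ is always at least $0.9\varrho$, and it equals $\varrho$ if $c(w)\in Y$. With $\pi=\Pr(c(w)\notin Y)$, we get
$$1-R(w)\le\frac p2\Big[\varrho+\pi(w_0-0.9\varrho)_++(1-\pi)(w_0-\varrho)_+\Big].$$
Equality holds when $w'=\varrho\tilde c$ for a codeword $c$.

If $c(w)\ne\theta$, then $\pi=1/2$. The bracket then equals one of $\varrho$, $0.5w_0+0.55\varrho$ and $w_0+0.05\varrho$. So it is at most $(1+0.05^2)^{1/2}$.

If $w'=\varrho\tilde\theta$ with $\varrho>0$, then $\pi=(1+\tau)/2$ and the bracket is at least $w_0+0.05(1+\tau)\varrho$. The maximum of this expression over the unit ball is $(1+0.05^2(1+\tau)^2)^{1/2}$.

Hence $R(w)-R^*\ge p\tau/1000$ whenever $c(w)\ne\theta$. By Lemma C.1, for some $\theta$ the excess risk is
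$$\gtrsim p\tau\gtrsim\min\{k^{-1/2},\ k^{1/4}n^{-1/2}\}.$$
Running the construction with $\min\{k,\lfloor n^{2/3}\rfloor\}$ in place of $k$ finishes the proof. $\square$

*Details for Remark 5.3.* Let $m=\lceil16n/k\rceil$. Take scalar linear predictors on $(\mathbb R^k)^m$ with $\|w\|_2\le1$, and the loss $\min\{1,(t-\frac1{2\sqrt m})_+\}$. An example consists of a uniform block $i\in[m]$ and a uniform subset $Y\subset\Theta$. Its perturbations fill, within block $i$, the convex hull of $\{\tilde c:c\in Y\}$ and the ball of radius $1/2$. They are parameterized by projection as above. The predictor $w=0$ shows that $R^*=0$.

By Markov's inequality, a given block receives at most $k/8$ examples with probability at least $1/2$. In that case the codewords are missed by all of its sets $Y$ independently, each with probability at least $2^{-k/8}\ge1/|\Theta|$. So some codeword $c$ is missed with probability at least $1-1/e$.

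Put $\tilde c/\sqrt m$ in every block that has a missed codeword $c$, and zero in the others. The training loss is zero. The conditional risk in each nonzero block is $1/(4\sqrt m)$. Hence the expected risk is $\gtrsim m^{-1/2}\gtrsim\min\{1,\sqrt{k/n}\}$. $\square$

*Proof of Corollary 5.4.* We use the contraction lemma of Rakhlin et al. (2015). It states that if $\mathcal G$ is $[-1,1]$-valued with $\mathfrak R_m(\mathcal G)\ge1/m$, and $\chi$ is $1$-Lipschitz, then $\mathfrak R_m(\chi\circ\mathcal G)\lesssim\log^{3/2}(em)\,\mathfrak R_m(\mathcal G)$.

By homogeneity we may assume $\Psi=a_1=\dots=a_D=1$. Let $\mathcal N_l$ be the corresponding class of depth $l$, and let $\chi$ be the ReLU. Normalizing the rows of the last hidden layer and applying Cauchy–Schwarz shows that $\mathcal N_{l+1}$ lies in the absolutely convex hull of $\chi\circ\mathcal N_l$. The latter class contains $0$, so $\mathfrak R_m(\mathcal N_{l+1})\le2\mathfrak R_m(\chi\circ\mathcal N_l)$.

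Apply the contraction lemma to $\mathcal N_l$ together with the constant functions $\pm1$. This gives
$$\mathfrak R_m(\mathcal N_{l+1})\lesssim\log^{3/2}(em)\big(\mathfrak R_m(\mathcal N_l)+m^{-1/2}\big).$$
Since $\mathfrak R_m(\mathcal N_1)\le m^{-1/2}$, induction verifies Assumption 3.2(1) with the stated $V$. $\square$
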